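\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MI}{\mathcal{I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{Learned Encoders versus Random Projections:\\ Exact Limits of Information Maximization for Independent Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uncertainty autoencoders learn a sensing matrix by maximizing the mutual information between a signal and its noisy measurements. We ask whether this can beat a random projection when the signal has i.i.d.\ non-Gaussian coordinates and the number of measurements is proportional to the dimension. For a class of symmetric sources that includes the Bernoulli--Gaussian and binary models, we prove that it cannot at any noise level above a dimension-free threshold. We give a scalar formula for the optimum over all unit-gain linear encoders, a converse valid in every dimension, and a characterization of all asymptotically optimal encoders with orthonormal rows. The conclusion is false for skewed sources, where local difference filters beat random projections by an amount linear in the dimension. For Bernoulli--Gaussian sources sampled above their sparsity, random projections are also optimal in the limit of vanishing noise.
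\end{abstract}

\section{INTRODUCTION}
The purpose of a sensing matrix is to retain as much as possible about a signal in a few noisy measurements. Classical compressed sensing draws this matrix at random. Uncertainty autoencoders (UAE)~\cite{grover}, like informative sensing before them~\cite{weiss,chang}, learn it by maximizing mutual information~\cite{linsker}. As the noise tends to infinity, the learned encoder is governed by principal component analysis (PCA). This explains the gain that comes from unequal variances. It says nothing about white data, where the only structure is non-Gaussianity such as sparsity.

Can learning exploit this structure better than a random projection does? Chang, Weiss and Freeman~\cite{chang} argued that it cannot when $m=o(\sqrt n)$ measurements are taken of $n$ i.i.d.\ coordinates, because random measurements are then almost Gaussian and so have almost maximal entropy. For $m$ proportional to $n$ they relied on an approximation. In that regime the maximum entropy bound is off by order $n$. Much is now known about the information captured by \emph{random} matrices~\cite{reeves,li}, but to our knowledge no matching converse over \emph{all} matrices was known for any non-Gaussian source at a fixed rate $m/n\in(0,1)$ and a fixed noise level.

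In this work, we prove such a converse. First, for symmetric sources with nonzero excess kurtosis and noise above a threshold, we determine the optimal information per coordinate exactly. Random orthogonal projections attain it. Every encoder pays a penalty proportional to a simple measure of its coherence, and it is asymptotically optimal if and only if this coherence is $o(n)$.

Next, we show that the symmetry assumption cannot be dropped. For sources with nonzero skewness, such as nonnegative sparse signals, random projections are strictly suboptimal at high noise. Encoders that subtract local means do better.

Finally, for Bernoulli--Gaussian sources we identify the optimum in the low-noise limit, including its constant term. Random projections attain it there as well. Intermediate noise levels remain open.

\section{PRELIMINARIES}
Logarithms are natural, and $Z$ denotes standard Gaussian noise of the appropriate dimension. The \emph{score} of a density $p$ is $-\nabla\log p$. Its Fisher information is the mean squared norm of the score.

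\paragraph{Sources.} The signal $X\in\R^n$ has i.i.d.\ coordinates distributed as $\xi$. Signals that are i.i.d.\ in another orthonormal basis reduce to this case. We assume throughout that $\xi$ has mean $0$ and variance $1$, and that it is either bounded or a finite mixture of Gaussians and point masses. We write $\kappa_3=\E\xi^3$ and $\kappa=\E\xi^4-3$.

\paragraph{Encoders.} The measurements are $Y=WX+\sigma Z$ with $W\in\R^{m\times n}$. We put $R=m/n$ and $s=\sigma^{-2}$. With an optimal decoder, the UAE objective is, up to a constant,
\[
\MI(W)=I(X;WX+\sigma Z).
\]
Following~\cite{chang}, we require $WW^T=I_m$. The optimum is the same over all $W$ of spectral norm at most one, since raising the singular values to one can only increase $\MI$. The objective depends only on the projection $P=W^TW$. A \emph{Haar encoder} has a uniformly random row space.

\section{THE BEST LINEAR ENCODER}
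Two quantities describe the optimum. The first involves only the scalar channel $I_0(\gamma)=I(\xi;\sqrt\gamma\,\xi+Z)$:
\begin{equation}\label{eq:star}
I^\star(R,s)=\min_{0<u<1}\Big\{I_0(us)+\frac R2\log\frac Ru+\frac{1-R}2\log\frac{1-R}{1-u}\Big\}.
\end{equation}
This is the replica prediction for a Haar encoder~\cite{takeda,tulino}. The second is the \emph{coherence}
\begin{equation}\label{eq:coh}
\Delta(W)=\sum_{i,j}P_{ij}^4-nR^4=\sum_{i\ne j}P_{ij}^4+\sum_i(P_{ii}-R)^2(P_{ii}^2+2RP_{ii}+3R^2).
\end{equation}
It is nonnegative. Its mean is $O(1)$ for a Haar encoder, and it equals $n(R-R^4)$ for an encoder that selects $m$ coordinates.

For symmetric $\xi$, a Taylor expansion in $s$ already suggests that $\Delta$ should be small. No finite expansion can prove optimality at a fixed $s$, however. Its remainder is proportional to $n$, and it dominates as soon as $\Delta/n$ is small. The main work is to obtain a remainder proportional to $\Delta$ itself, for every deterministic $W$.

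\section{THEORETICAL ANALYSIS}
We now state the results. Their proofs are in Appendix~\ref{app}.

\subsection{Symmetric sources}
\begin{theorem}\label{thm:sym}
Let $\xi$ be symmetric with $\kappa\neq0$. There is $c>0$, depending only on the law of $\xi$, such that the following hold.

(a) For all $n>m\ge1$, all $0<s\le cR^4$ and every encoder $W$,
\[
\MI(W)\le n\,I^\star(R,s)-\frac{\kappa^2s^4}{50}\,\Delta(W).
\]

(b) Let $m/n\to R\in(0,1)$ and fix $0<s<cR^4$. Then $\MI(W_n)/n\to I^\star(R,s)$ if and only if $\Delta(W_n)=o(n)$.
\end{theorem}

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:sym}(b),
\[
\lim_{n\to\infty}\frac1n\max_W\MI(W)=\lim_{n\to\infty}\frac1n\,\E\,\MI(W_{\rm Haar})=I^\star(R,s).
\]
\end{corollary}

The noise level is fixed in these statements. Even with unlimited data, an optimal decoder and global optimization, a UAE with a unit-gain linear encoder gains only $o(n)$ nats over a random one.

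\subsection{Skewed sources}
\begin{theorem}\label{thm:skew}
Let $\kappa_3\ne0$ and $m/n\to R\in(0,1)$. There are block diagonal encoders $W_n$, independent of $s$, such that as $s\to0$,
\[
\liminf_{n\to\infty}\frac{\MI(W_n)-\E\,\MI(W_{\rm Haar})}n\ge\Big(\frac{\kappa_3^2}{16}-o(1)\Big)R\min(R,1-R)^2s^3.
\]
If $R\le1/2$ or $1/(1-R)$ is an integer, then also $\limsup_n\frac1n(\max_W\MI(W)-\MI(W_n))=o(s^3)$.
\end{theorem}

For $R\le 1/2$ these encoders measure $(X_1-X_2)/\sqrt2$, $(X_3-X_4)/\sqrt2$, and so on. For larger $R$ they remove the mean from small groups of coordinates. Differences cancel skewness more effectively than random mixing does.

\subsection{Sparse sources at low noise}
Let $h_2$ denote the binary entropy function.

\begin{theorem}\label{thm:low}
Let $\xi\sim(1-p)\delta_0+p\,\mathcal N(0,1/p)$ and $m/n\to R\in(p,1)$. As $s\to\infty$, both $\limsup_n\frac1n\max_W\MI(W)$ and $\liminf_n\frac1n\E\,\MI(W_{\rm Haar})$ equal
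\[
\frac p2\log\frac sp+\frac12h_2(p)+\frac R2h_2\Big(\frac pR\Big)+o(1).
\]
\end{theorem}

\section{RELATED WORK}
\textbf{Information maximization.} Optimality conditions for linear encoders appear in~\cite{weiss,carson}, and the PCA limit in~\cite{weiss,grover}. The coefficients $\kappa_3^2/12$ and $\kappa^2/48$ in our proofs are those of the classical cumulant approximation to negentropy~\cite{jones}. For a single measurement, equal weights maximize entropy for Gaussian scale mixtures~\cite{ent}. Shallow autoencoders on i.i.d.\ sparse data are analyzed in~\cite{kogler}, with restricted decoders.

\textbf{Random and optimal sensing matrices.} Wu and Verd\'u~\cite{wu} compare the best linear encoder with a random one and show that their low-noise phase transitions coincide for discrete-continuous sources. Ma, Xu and Maleki~\cite{ma} optimize the spectrum within rotationally invariant ensembles. Li, Fan, Sen and Wu~\cite{li} prove the replica formula for such ensembles at high noise. Thus the value for Haar encoders in Corollary~\ref{cor} is essentially known. What is new is the converse and the description of the optimizers. The extremality of Haar-like spectra for random subframes, a form of which is used in Theorem~\ref{thm:low}, was suggested in~\cite{haikin}.

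\textbf{Message passing and universality.} Our trial score is a fixed point of the adaptive TAP or vector AMP equations~\cite{opper,rangan}. Universality theorems for such iterations~\cite{dudeja,wang} assume a delocalized matrix and give $o(n)$ errors. We need an estimate for every projection, with an error linear in $\Delta$ and of known sign. We use Gaussian covariance identities and Stein kernels~\cite{chatterjee,np}, alternating centered words from free probability~\cite{voiculescu}, a heat flow transport map as in~\cite{kim}, and an area argument in the style of~\cite{montanari,reeves}.

\section{CONCLUSION}
For symmetric independent sources above a noise threshold, we determined the best linear encoder for information maximization and found that random projections attain its value. Skewness alone is enough to make learning useful.

Our threshold is not explicit, and its dependence on $R$ is probably not sharp. We conjecture that Corollary~\ref{cor} holds at every noise level for Gaussian scale mixtures. It would also be useful to extend Theorem~\ref{thm:sym} to the Frobenius norm constraint used in the experiments of~\cite{grover}, which allows unequal singular values.

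\appendix
\section{Proofs of Theoretical Results}\label{app}
Let $\tilde X=\sqrt sX+Z\in\R^n$, and let $J(P)$ be the Fisher information of $W\tilde X$. The I-MMSE relation, in its Fisher information form, reads
\begin{equation}\label{eq:immse}
\partial_s\MI(W)=\frac{m-J(P)}{2s}.
\end{equation}
Put $K_s(h)=\log\E e^{h\xi-s\xi^2/2}$. It is smooth in $(s,h)$, and by our assumption on $\xi$ each $h$-derivative of order at least two is bounded uniformly in $h\in\R$ and $s\in[0,1]$. The score of $\tilde\xi=\sqrt s\,\xi+Z$ is $\Lambda_s(x)=x-\sqrt sK_s'(\sqrt sx)$. Scalar functions act on vectors coordinatewise. The score of $W\tilde X$ is $\E[W\Lambda_s(\tilde X)\mid W\tilde X]$. Hence every square-integrable function $T$ of $P\tilde X$ with values in the range of $P$ satisfies
\begin{equation}\label{eq:trial}
J(P)\ge2\,\E\,\Lambda_s(\tilde X)\cdot T-\E|T|^2 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:sym} and Corollary~\ref{cor}}
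Constants depend only on the law of $\xi$, and $s$ is below a threshold that depends only on this law. All estimates are uniform in $n$, $P$ and $R$. Write
\[
M=P-RI,\qquad\mu_i=M_{ii},\qquad\delta=\sum_{i\ne j}M_{ij}^4+\sum_i\mu_i^2 .
\]
Then $\|M\|_{\rm op}\le1$, $\tr M=0$, $\delta\le2n$, and $R^2\delta\le\Delta\le6\delta$ by~\eqref{eq:coh}. Since $P$ is a projection,
\begin{equation}\label{eq:quad}
M^2=aI+bM,\qquad a=R(1-R),\quad b=1-2R.
\end{equation}
The heart of the proof is the following inequality, where $J_0=J_0(R,s)$ is defined in Step 1.

\begin{proposition}\label{prop}
$J(P)\ge nJ_0+\frac16\kappa^2s^4\Delta-Cs^{9/2}\delta$.
\end{proposition}

\textit{Overview of proof strategy:} We insert into~\eqref{eq:trial} a trial score defined by a fixed point equation (Steps 1--2). Its value is a convergent sum of traces of words in $M$ and random diagonal matrices (Step 3). We show that these behave like free variables, with errors of order $\delta^{1/2}$ in norm and of order $\delta$ in expected trace (Steps 4--6). We then isolate the leading error (Step 7) and integrate (Step 8).

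\paragraph{Step 1: scalar quantities.}
By symmetry, $K_s'(h)=(1-s-\kappa s/2)h+\kappa h^3/6+O(s^2|h|+s|h|^3+|h|^5)$. Therefore
\begin{equation}\label{eq:score}
\Lambda_s(x)=\frac x{1+s}-\frac{\kappa s^2}6(x^3-3x)+O\big(s^3(1+|x|^5)\big),
\end{equation}
and $\tilde\xi$ has Fisher information $(1+s)^{-1}+\kappa^2s^4/6+O(s^5)$.

The objective in~\eqref{eq:star} is strictly convex for small $s$. Let $u$ be its minimizer, let $\nu=(1-u)/u$, and let $N\sim\mathcal N(0,\nu)$. The score of $\tilde\xi+N$ is $\rho(y)=\sqrt u\,\Lambda_{us}(\sqrt uy)$. Its Fisher information is $J_0=u(1-use)$, where $e=2I_0'(us)$ is the scalar MMSE. Stationarity in $u$ says that $\nu J_0=1-R$. Put $v=R/J_0=1/J_0-\nu$. Then $u=R(1+O(s))$ and
\begin{equation}\label{eq:v}
v=1+s-\frac{\kappa^2R^3s^4}6+O(s^5),\qquad\partial_sI^\star=\frac{R-J_0}{2s},\qquad\partial_RI^\star=\frac12\log v,
\end{equation}
the last two by the envelope theorem. Define
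\[
\varphi(x)=\Lambda_s(x)-\frac xv,\qquad
\eta_*(r)=\frac{\rho(r/R)}{J_0}-\frac rR=\frac u{J_0}\Big[\frac uR\,se\,r-\sqrt s\,K_{us}'\Big(\frac uR\sqrt s\,r\Big)\Big].
\]
With remainders as in~\eqref{eq:score},
\begin{equation}\label{eq:cubic}
\varphi(x)\approx-\frac{\kappa s^2}6(x^3-3x),\qquad\eta_*(r)\approx-\frac{\kappa s^2}6(r^3-3Rr).
\end{equation}

Write $\tilde X=\chi(g)$, where $g$ is standard Gaussian and $\chi=\chi_s$ is the odd increasing transport map. The continuity equation for $\sqrt s\,\xi+Z$ gives $\partial_s\chi_s=K_s'(\sqrt s\chi_s)/(2\sqrt s)$, so
\[
\chi_s'(g)=\exp\Big(\frac12\int_0^sK_t''\big(\sqrt t\chi_t(g)\big)\,dt\Big).
\]
These formulas show that each of $\varphi$, $\eta_*$ and $\chi-\mathrm{id}$ has the form $\sqrt s\,f(\sqrt s\,\cdot)$ with $f$ odd. Each derivative of $f$ of positive order is bounded uniformly in $s$. At the origin it is within $O(s)$ of a limit independent of $s$.

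\paragraph{Step 2: the trial score.}
For a parameter $\lambda=O(s)$, let
\[
\eta_i(r)=\eta_*(r)+(\lambda+\kappa s^2\mu_i/2)\,r,\qquad\eta(r)=(\eta_i(r_i))_{i\le n}.
\]
Since $|\eta_i'|\le Cs$, the equation $r=P\tilde X+M\eta(r)$ has a unique solution, which is a function of $P\tilde X$. By the intermediate value theorem we may choose $\lambda$ so that
\begin{equation}\label{eq:center}
\sum_i\E\,\eta_i'(r_i)=0.
\end{equation}
Put $\zeta=\tilde X+\eta(r)$ and $w=M\zeta$, so that $r=R\tilde X+w$. The map $g\mapsto w-Mg$ is odd and $O(s)$-Lipschitz. Hence all moments of $w_i$ and $r_i$ are bounded. As $\eta_*'(r)=O(s^2(1+r^2))$, \eqref{eq:center} gives $\lambda=O(s^2)$.

Taking $T=P\zeta/v$ in~\eqref{eq:trial} yields
\begin{equation}\label{eq:Q}
J(P)\ge n(J_0-q)+Q,\qquad q=\frac{R(1+s-v)}{v^2},\qquad Q=\frac2v\,\E\,\varphi(\tilde X)\cdot P\eta(r)-\frac1{v^2}\E|P\eta(r)|^2 .
\end{equation}
With $A=\diag\chi'(g_i)$ and $D=\diag\eta_i'(r_i)$, the Jacobian of $w$ is
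\begin{equation}\label{eq:H}
H=\frac{\partial w}{\partial g}=\sum_{\ell\ge0}(MD)^\ell M\hat A,\qquad\hat A=(I+RD)A.
\end{equation}

\paragraph{Step 3: replicas and words.}
A family of \emph{replicas} consists of jointly Gaussian standard vectors $g^c$ with $\E g^c(g^d)^T=\varrho_{cd}I$. Each has its own $w^c=w(g^c)$. The variables at site $i$ are $x_i=(g_i^c,w_i^c)_c$. For functions of the family $\mathbf g$ we use the identity
\begin{equation}\label{eq:cov}
\Cov(F,G)=\int_0^1\sum_{c,d}\varrho_{cd}\,\E\,\nabla_cF(\mathbf g)\cdot\nabla_dG\big(t\mathbf g+\sqrt{1-t^2}\,\mathbf g'\big)\,dt,
\end{equation}
where $\mathbf g'$ is an independent copy. For functions of $(x_i)$, the chain rule turns the integrand into boundedly many terms $\E\sum_{i,l}\partial_iF\,\Gamma_{il}\,\partial_lG$. Here $\partial_i$ is a derivative in one coordinate of $x_i$. The \emph{block} $\Gamma$ is one of $I$, $H$, $H'^T$, $HH'^T$, where $H,H'$ are the Jacobians at two replicas. We call this \emph{integrating by parts}. It doubles the family, and we never need more than $32$ replicas.

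A \emph{coefficient} is a diagonal matrix $U$ with entries $U_i=f(\sqrt sx_i,s\mu_i)$, where $f$ is even in its first argument and has bounded derivatives. The second argument ranges over $[-1,1]$. Its norm is $\|U\|=\sum_{|\alpha|\le2}\sup|\partial^\alpha f|/\alpha!$, which is submultiplicative. Its \emph{mean} is $\bar U=\frac1n\E\tr U$, and it is \emph{centered} if $\bar U=0$. Each derivative in $x_i$ produces a factor $\sqrt s$ and flips the parity. The matrices $D/s$ and $(A-I)/s$ are coefficients of bounded norm, and $D/s$ is centered by~\eqref{eq:center}.

A \emph{reduced word} of length $\ell\ge0$ is $B=MU_1M\cdots U_\ell M$, with centered coefficients of norm at most one. Note that $\|B\|_{\rm op}\le1$ and that $B^T$ is reduced. Differentiation splits a reduced word in two:
\begin{equation}\label{eq:split}
\partial_kB_{ij}=\sqrt s\sum B'_{ik}\,\beta_k\,B''_{kj}.
\end{equation}
The sum has $\ell$ terms. In each, $B'$ and $B''$ are reduced of total length $\ell-1$, and $\beta_k$ is an odd function of $\sqrt sx_k$ with bounded $C^1$ norm.

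Any word $U_0MU_1\cdots MU_L$ has a \emph{normal form}. Split an inner coefficient into its mean and its centered part, replace the resulting $M^2$ using~\eqref{eq:quad}, multiply adjacent coefficients, and repeat. Each branch stops after $O(L)$ steps. The result is one coefficient plus a sum of terms $UBV$, with $B$ reduced of length less than $L$. The scalars that appear are polynomials in means of products of the $U_l$. If all $\|U_l\|\le1$, the total of the weights $\|U\|\|V\|$ is at most $C^L$.

Apply this to~\eqref{eq:H}. In $HH'^T$ only the central coefficient of each word is uncentered, and each word begins and ends with $M$. So the reduction proceeds outward from the center, and its only purely diagonal output is a multiple of $I$. Thus every block has an expansion
\begin{equation}\label{eq:block}
\Gamma=\gamma I+\gamma_1M+\sum_\omega U_\omega B_\omega V_\omega,\qquad\sum_\omega C_1^{\ell_\omega}\|U_\omega\|\|V_\omega\|=O(s).
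\end{equation}
Here $\gamma=O(1)$ is deterministic, $\gamma_1\in\{0,1,b\}$, and $C_1$ is any fixed constant, provided $s$ is small enough.

Finally, $x_i$ has mean zero, and~\eqref{eq:cov} gives $\E[x_iF(x_i)]=\E[\tau_i\nabla F(x_i)]$. Each entry of the random matrix $\tau_i$ has the form $\int_0^1\varrho\,\Gamma_{ii}\,dt$, and $S_i=\E\tau_i$ is the covariance of $x_i$. For an independent $G_S\sim\mathcal N(0,S)$, Gaussian interpolation gives
\begin{equation}\label{eq:stein}
\E F(x_i)-\E F(G_S)=\frac12\int_0^1\E\big[\nabla^2F\big(\sqrt tx_i+\sqrt{1-t}\,G_S\big):(\tau_i-S)\big]dt .
\end{equation}
We write $\bar S=\frac1n\sum_iS_i$.

\paragraph{Step 4: first-order estimates.}
For a random matrix put $|B|_4=(\E\sum_{i,j}B_{ij}^4)^{1/4}$ and $|B|_{\rm d}=(\E\sum_iB_{ii}^2)^{1/2}$. Thus $|M|_4\le\delta^{1/4}$ and $|M|_{\rm d}\le\delta^{1/2}$.

\begin{lemma}\label{lem:first}
(a) If $\|U\|\le1$, then $\sum_i(\E U_i-\bar U)^2\le Cs^2\delta$.

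(b) If $B$ is reduced of length $\ell\ge1$, then $|B|_4\le C\sqrt s\,2^\ell\delta^{1/4}$ and $|B|_{\rm d}\le C\sqrt s\,4^\ell\delta^{1/2}$.

(c) Every block satisfies $|\Gamma-\gamma I|_4\le2\delta^{1/4}$ and $|\Gamma-\gamma I|_{\rm d}\le4\delta^{1/2}$.
\end{lemma}

\begin{proof}
Let $\theta\ge\delta^{1/4}$ be the least number with $|\Gamma-\gamma I|_4\le\theta$ and $|\Gamma-\gamma I|_{\rm d}\le\theta^2$ for all blocks and all correlations. It is finite because the entries are bounded. We prove (a) and (b) with $\theta^4$ in place of $\delta$, and then bound $\theta$.

By the definition of $\theta$, $\sum_i\E|\tau_i-\bar S|^2\le C\theta^4$. By~\eqref{eq:stein},
\[
|\E U_i-\E f(\sqrt sG_{\bar S},0)|\le Cs\big(\E|\tau_i-\bar S|+|\mu_i|\big).
\]
This gives (a).

For (b), assume inductively that reduced words of length $j<\ell$ satisfy $|B|_4\le2^j\theta$ and $|B|_{\rm d}\le4^j\theta^2$. The map from the underlying independent Gaussians to $(x_k)$ is $C$-Lipschitz. By~\eqref{eq:split}, the gradient of $B_{ij}$ has norm at most $C\sqrt s\sum(\sum_kB_{ik}'^2B_{kj}''^2)^{1/2}$. Let $\circ$ denote the entrywise product. Since $\|B''\circ B''\|_{\rm op}\le1$,
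\[
\sum_{i,j}\Big(\sum_kB_{ik}'^2B_{kj}''^2\Big)^2\le\sum_{i,k}B_{ik}'^4,\qquad
\E\sum_{i,k}B_{ik}'^2B_{ki}''^2\le|B'|_4^2\,|B''|_4^2 .
\]
The Gaussian Poincar\'e inequalities in $L^4$ and $L^2$ therefore give
\[
|B-\E B|_4\le C\sqrt s\,2^\ell\theta,\qquad|B-\E B|_{\rm d}\le C\sqrt s\,4^\ell\theta^2 .
\]
For the mean, write $B=MU\tilde B$, so that $\|\E B\|_F\le\|\E[U\tilde B]\|_F$. The $(k,j)$ entry of $\E[U\tilde B]$ is $\E U_k\,\E\tilde B_{kj}+\Cov(U_k,\tilde B_{kj})$. The first matrix has Frobenius norm at most $Cs\theta^2$ by (a). After integrating by parts, the second is a combination of matrices $s\,\E[\alpha(\Gamma\circ B')\beta B'']$, boundedly many for each splitting of $\tilde B$, with $\alpha,\beta$ bounded and diagonal. Moreover
\begin{equation}\label{eq:had}
(\E\|\Gamma\circ B'\|_F^2)^{1/2}\le|\gamma|\,|B'|_{\rm d}+\theta|B'|_4 .
\end{equation}
Hence $\|\E B\|_F\le Cs4^\ell\theta^2$. Since $|\E B|_{\rm d}\le\|\E B\|_F$ and $|\E B|_4\le\|\E B\|_F^{1/2}$, this proves (b) and closes the induction for small $s$.

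Now~\eqref{eq:block} gives $|\Gamma-\gamma I|_4\le\delta^{1/4}+Cs\theta$ and $|\Gamma-\gamma I|_{\rm d}\le\delta^{1/2}+Cs\theta^2$. By minimality, $\theta\le2\delta^{1/4}$.
\end{proof}

\paragraph{Step 5: second-order estimates.}
The next lemma uses the symmetry of $\xi$ to turn a cubic sum into a quartic one.

\begin{lemma}\label{lem:cubic}
Let $\alpha_i,\beta_i$ be odd functions of $\sqrt sx_i$ with $C^1$ norm at most one, possibly depending on $i$. Let $B^0,B^1,B^2$ be reduced words of total length $L$. Then
\[
\sum_i\E|\alpha_i\beta_iB^1_{ii}B^2_{ii}|\le C^{L+1}\sqrt s\,\delta,\qquad
\Big|\sum_{i,l}\E\,\alpha_i\beta_lB^0_{il}B^1_{il}B^2_{il}\Big|\le C^{L+1}s\,\delta .
\]
\end{lemma}

\begin{proof}
For the first bound, use $\E|\alpha_i\beta_i|\le Cs$ if $B^1=B^2=M$, and Lemma~\ref{lem:first}(b) otherwise.

Since $\E\beta_l=0$, the second sum equals $\sum_l\Cov(\beta_l,\sum_i\alpha_iB^0_{il}B^1_{il}B^2_{il})$. Integrate by parts, which gives a factor $s$. If the derivative falls on $\alpha_k$, the term is at most $Cs\sum_{k,l}\E|\Gamma_{lk}B^0_{kl}B^1_{kl}B^2_{kl}|$. This is at most $C^{L+1}s\delta$ by H\"older's inequality and Lemma~\ref{lem:first}, treating $\gamma I$ and $\Gamma-\gamma I$ separately.

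If the derivative falls on a word, say $B^0$, then by~\eqref{eq:split} the term is at most
\[
Cs\,\E\sum_l\Big|\sum_{i,k}(\alpha_iB^1_{il}B^2_{il})\,B'_{ik}\,(\tilde\beta_kB''_{kl}\Gamma_{lk})\Big|
\le Cs\,\E\,\|B^1\circ B^2\|_F\,\|B''\circ\Gamma^T\|_F .
\]
Here we used $\|B'\|_{\rm op}\le1$ for each $l$ and then Cauchy--Schwarz in $l$. Lemma~\ref{lem:first} and~\eqref{eq:had} finish the proof.
\end{proof}

\begin{lemma}\label{lem:trace}
Let $\|U\|\le1$ and let $B$ be reduced of length $\ell$. Then
\[
\E\tr(UB)=\sum_\omega c_\omega\sum_i\mu_i\,\E U_{\omega,i}+O(C^{\ell}s^{3/2}\delta)=O(C^{\ell}s\delta).
\]
The $U_\omega$ are products of the coefficients involved, and the $c_\omega$ are polynomials in the means of such products, with $\sum|c_\omega|\le C^\ell$.
\end{lemma}

\begin{proof}
The case $\ell=0$ is an identity. For $\ell\ge1$,
\[
\E\tr(UB)=\bar U\,\E\tr B+\sum_i(\E U_i-\bar U)\E B_{ii}+\sum_i\Cov(U_i,B_{ii}).
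\]
The middle sum is $O(4^\ell s^{3/2}\delta)$ by Lemma~\ref{lem:first}. Integrating the last sum by parts gives $O(\ell)$ terms $s\sum_{i,l}\E\,\alpha_i\Gamma_{il}B'_{il}\beta_lB''_{li}$. Insert~\eqref{eq:block}, absorbing $U_\omega,V_\omega$ into $\alpha,\beta$. The first bound of Lemma~\ref{lem:cubic} handles $\gamma I$ and the second handles the rest. The total is $O(C^\ell s^{3/2}\delta)$.

By cyclicity and~\eqref{eq:quad},
\[
\tr B=a\tr(U_1M\cdots MU_\ell)+b\tr(U_\ell MU_1\cdots U_{\ell-1}M).
\]
For $\ell=1$ the first trace has mean zero. In all other cases these are traces of a coefficient times a shorter reduced word, and we use induction. Finally, $\sum_i\mu_i\E U_{\omega,i}=O(s\delta)$ by Lemma~\ref{lem:first}(a), because $\sum_i\mu_i=0$.
\end{proof}

\paragraph{Step 6: the law at one site.}
Let $S^0+\mu_iS^1$ be the covariance that $x_i$ would have if $w=Mg$. By~\eqref{eq:quad}, the matrices $S^0,S^1$ depend only on $R$ and the correlations. By Step 2, \eqref{eq:block} and Lemma~\ref{lem:first},
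\begin{equation}\label{eq:S}
\bar S=S^0+O(s),\qquad\sum_i|S_i-\bar S-\mu_iS^1|^2\le Cs^2\delta .
\end{equation}
For a coefficient $U$ given by $f$, put $F_U(S,\mu)=\E f(\sqrt sG_S,s\mu)$.

\begin{lemma}\label{lem:site}
Suppose $f$ and its derivatives up to order six are bounded by one. Let $\varepsilon_i=\E U_i-F_U(S_i,\mu_i)$ and $c_U=\frac12\nabla^2f(0):S^1+\partial_\mu f(0)$. Then
\begin{gather}
\sum_i\varepsilon_i^2\le Cs^5\delta,\qquad\Big|\sum_i\varepsilon_i\Big|\le Cs^3\delta,\label{eq:eps}\\
\bar U=F_U(\bar S,0)+O(s^2\delta/n),\qquad\sum_i(\E U_i-\bar U-sc_U\mu_i)^2\le Cs^4\delta.\label{eq:mean}
\end{gather}
\end{lemma}

\begin{proof}
Use~\eqref{eq:stein} with $S=S_i$. In~\eqref{eq:block} the random terms have total weight $O(s)$. For each of them, normalized to weight one, the variances of the diagonal entries sum to $O(16^{\ell}s\delta)$. This follows from Lemma~\ref{lem:first}(b) if $\ell\ge1$, and from $\Var(U_iV_i)\le Cs$ if $\ell=0$. Hence $\sum_i\E|\tau_i-S_i|^2\le Cs^3\delta$, which gives the first bound.

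Next, $\sum_i\varepsilon_i$ is a combination, of total weight $O(s^2)$, of sums $\sum_i\E[(\psi_i-\E\psi_i)V_iB_{ii}]$. Here $\psi_i$ is a second derivative of $f$, evaluated as in~\eqref{eq:stein} and averaged over $G_{S_i}$. Replacing $G_{S_i}$ by $G_{\bar S}$ changes $\psi_i$ by $O(s|S_i-\bar S|)$ and turns it into a coefficient $\Psi$. Replace also $\E\Psi_i$ by $\bar\Psi$. By Lemma~\ref{lem:first} the two replacements cost $O(4^\ell s\delta)$. What remains is $\E\tr((\Psi-\bar\Psi I)VB)=O(C^\ell s\delta)$, by Lemma~\ref{lem:trace}. This proves~\eqref{eq:eps}.

The gradient of $F_U$ is $s(\frac12\nabla^2f(0),\partial_\mu f(0))+O(s^2)$, and its Hessian is $O(s^2)$. Expand around $(\bar S,0)$. The linear terms sum to zero over $i$, so~\eqref{eq:mean} follows from~\eqref{eq:S} and~\eqref{eq:eps}.
\end{proof}

\begin{lemma}\label{lem:limit}
If $m/n\to R\in(0,1)$ and $\delta/n\to0$, then $Q/n\to q$ and $\E|(I-P)\zeta|^2/(n-m)\to v$.
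\end{lemma}

\begin{proof}
Take one replica and a uniformly random site $i$. By~\eqref{eq:stein} and Lemma~\ref{lem:first}(c), every subsequential limit $(g_*,w_*)$ of $(g_i,w_i)$ is centered Gaussian, and all moments converge. Its components are independent, since $\E\,g\cdot w=\E\tr H=O(\delta)$ by Lemma~\ref{lem:trace}. Pass to a subsequence on which $\lambda$ converges, and let $z=\Var w_*$, $r_*=R\chi(g_*)+w_*$ and $\zeta_*=\chi(g_*)+\eta_*(r_*)+\lambda r_*$. By~\eqref{eq:center} and Gaussian integration by parts, $\E\zeta_*w_*=0$. By~\eqref{eq:quad}, $|w|^2=a|\zeta|^2+b\,\zeta\cdot w$. Therefore
\[
\lambda=-\E\,\eta_*'(r_*),\qquad z=a\,\E\zeta_*^2 .
\]
The first equation makes $\lambda$ an $O(s^2)$-Lipschitz function of $z$. The right side of the second is then $O(s)$-Lipschitz on bounded sets of $z$, so the solution is unique.

Take $\lambda=0$ and $w_*=RN$, so that $z=av$. Then $\E\eta_*'(r_*)=0$ and $\zeta_*=\rho(\tilde\xi+N)/J_0-N$. Since $\E N\rho(\tilde\xi+N)=\nu J_0$, we get $\E\zeta_*^2=1/J_0-\nu=v$. So this is the solution.

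Finally, $(P\zeta)_i=w_i+R\zeta_i$ converges to $v\rho(\tilde\xi+N)$. Hence $\E|P\zeta|^2/n\to Rv$, which gives the second claim. The right side of~\eqref{eq:trial}, divided by $n$, tends to $2\E\Lambda_s(\tilde\xi)\rho(\tilde\xi+N)-J_0=J_0$. By~\eqref{eq:Q} this is the first claim.
\end{proof}

\paragraph{Step 7: proof of Proposition~\ref{prop}.}
Integrate~\eqref{eq:Q} by parts. Let primes on matrices mark a second replica with correlation $t$, and let $sV$ be the diagonal matrix of $(\varphi\circ\chi)'$ at that replica. Then
\[
Q=\int_0^1\E\tr\Big[PD(RA+H)\Big(\frac{2s}vV-\frac1{v^2}(RA'+H')^TD'\Big)\Big]dt .
\]
Expand $H$ and $A$. This writes the integrand as a sum of words of order $L\ge2$, where a word of order $L$ is $s^L$ times a product of $L$ coefficients and $O(L)$ factors $M$. There are at most $C^L$ words of order $L$. By Step 1 and $\lambda=O(s^2)$, the values and derivatives of these coefficients at the origin are within $O(s)$ of limits independent of $s$ and $P$.

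Call a quantity \emph{regular} if it equals $s^4\Pi(P)+O(s^{9/2}\delta)$, where $\Pi$ does not depend on $s$ and $|\Pi|\le C\delta$. We show that each word contributes $n$ times a polynomial in Gaussian means $F_U(\bar S,0)$, plus a regular quantity.

\emph{Orders $L\ge3$.} Put the word in normal form and apply Lemma~\ref{lem:trace}. The purely diagonal part contributes $ns^L$ times a polynomial in means. By~\eqref{eq:mean}, replacing these by Gaussian means costs $O(C^Ls^{L+2}\delta)$. The other terms total $O(C^Ls^{L+1}\delta)$, which sums to $O(s^5\delta)$ over $L\ge4$. For $L=3$ they equal $s^4\sum_\omega c_\omega c_{U_\omega}\sum_i\mu_i^2+O(s^{9/2}\delta)$, again by~\eqref{eq:mean}. This is regular, because each mean is $f(0)+O(s)$.

\emph{Order two.} Up to the factors $2/v$ and $-1/v^2$, there are two terms $s^2\E\tr(PUPV)$. Here $U=D/s$, and $V$ is either as above or equal to $D'/s$. We have $\bar U=0$. Also $\bar V=O(s^2)$, since $\E(\varphi\circ\chi)'(g)=\E g\varphi(\chi(g))=O(s^3)$ by~\eqref{eq:cubic}. Taylor expansion of these two means shows that both coefficients satisfy
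\begin{equation}\label{eq:zero}
f(0)=-\tfrac s2\nabla^2f(0):S^0+O(s^2).
\end{equation}
Now
\begin{equation}\label{eq:three}
\E\tr(PUPV)=\sum_i(R+\mu_i)^2\E U_iV_i+\sum_{i\ne j}M_{ij}^2\,\E U_i\,\E V_j+\sum_{i\ne j}M_{ij}^2\Cov(U_i,V_j).
\end{equation}

For the first sum, \eqref{eq:zero} and evenness give $F_{UV}=s^2F_0+O(s^3)$ in $C^2$ on bounded sets, where $F_0$ is a quadratic polynomial independent of $s$ and $P$. Apply~\eqref{eq:eps}, expand around $(\bar S,0)$, and use~\eqref{eq:S} together with $\sum_i(S_i-\bar S)=0$ and $\sum_i\mu_i=0$. The sum becomes
\[
nR^2F_{UV}(\bar S,0)+s^2\sum_i\mu_i^2\,\pi(\mu_i)+O(s^{5/2}\delta),
\]
where $\pi$ is a polynomial independent of $s$.

For the second sum, use~\eqref{eq:mean} and $\|M\circ M\|_{\rm op}\le1$. It equals $s^2c_Uc_V\sum_{i\ne j}M_{ij}^2\mu_i\mu_j+O(s^3\delta)$. The error includes the contribution of $\bar V$, which is $\bar V\sum_i\E U_i\,(a+b\mu_i-\mu_i^2)=O(s^3\delta)$.

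For the third sum, integration by parts gives terms $s\sum_{i\ne j}M_{ij}^2\E\,\alpha_i\Gamma_{ij}\beta_j$ with $\alpha,\beta$ odd. By~\eqref{eq:block} and both bounds of Lemma~\ref{lem:cubic}, replacing $\Gamma_{ij}$ by $\gamma_1M_{ij}$ costs $O(s^{5/2}\delta)$. Integrating $\E\alpha_i\beta_j$ by parts then gives terms $s^2\sum_{i\ne j}M_{ij}^3\E\,\dot\alpha_i\Gamma_{ij}\dot\beta_j$, where dots denote partial derivatives. Replacing $\Gamma_{ij}$ by $\gamma_1M_{ij}$ now costs $O(s^3\delta)$ by H\"older's inequality. Replacing $\dot\alpha_i,\dot\beta_j$ by their values at the origin costs $O(s^{5/2}\delta)$. What remains is a multiple of $s^2\sum_{i\ne j}M_{ij}^4$.

Multiplying~\eqref{eq:three} by $s^2$ and collecting all orders, we obtain
\begin{equation}\label{eq:exp}
Q=n\mathcal Q+s^4\Pi(P)+O(s^{9/2}\delta).
\end{equation}
For given $R$ and $s$, the number $\mathcal Q$ depends on $P$ only through $\lambda$ and the mean covariances $\bar S(t)$ of two replicas with correlation $t\in[0,1]$.

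\emph{Identifying $\mathcal Q$.} Take two projections $P,\tilde P$ with the same $R$, possibly in different dimensions. Put
\[
\epsilon=\delta/n+\tilde\delta/\tilde n,\qquad d_\lambda=|\lambda-\tilde\lambda|/s,\qquad d_S=\sup_t|\bar S(t)-\tilde{\bar S}(t)|.
\]
The Gaussian mean of a product of $L$ of our coefficients differs between the two by at most $C^L(sd_S+d_\lambda)$. Equations~\eqref{eq:center} and~\eqref{eq:mean} give $d_\lambda\le Csd_S+Cs^2\epsilon$. The entries of $\bar S(t)$ are determined by
\[
\E\,g\cdot w'=t\,\E\tr H,\qquad\E\,w\cdot w'=\int_0^t\E\tr\big(H(g)H(g_{t'})^T\big)dt',
\]
where $g_{t'}$ has correlation $t'$ with $g$. By~\eqref{eq:block} and Lemma~\ref{lem:trace}, the first trace is $O(s^2\delta)$. The second is $n\gamma+O(s^2\delta)$, where $\gamma-a$ is $s$ times a convergent series of polynomials in means. With~\eqref{eq:mean}, this gives $d_S\le Cs(sd_S+d_\lambda)+Cs^2\epsilon$. Hence $d_S+d_\lambda\le Cs^2\epsilon$.

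The order two part of $\mathcal Q$ changes by at most $Cs^2(s^2d_S+sd_\lambda)$, by~\eqref{eq:zero}. The rest changes by at most $Cs^3(sd_S+d_\lambda)$. So $|\mathcal Q-\tilde{\mathcal Q}|\le Cs^5\epsilon$. Now let $\tilde P$ run through projections with $\tilde\delta/\tilde n\to0$, for example typical Haar projections in dimensions that are multiples of $n$. By Lemma~\ref{lem:limit} and~\eqref{eq:exp}, $\tilde{\mathcal Q}\to q$. Therefore
\begin{equation}\label{eq:final}
Q=nq+s^4\Pi(P)+O(s^{9/2}\delta).
\end{equation}

\emph{Identifying $\Pi$.} Fix $P$ and let $s\to0$. Then $r\to y=Pg$ in every $L^p$, and~\eqref{eq:center} gives $\lambda=o(s^2)$. By~\eqref{eq:cubic} and the definition of $\eta_i$, in $L^2$,
\[
s^{-2}\eta_i(r_i)\to-\tfrac\kappa6(y_i^3-3P_{ii}y_i),\qquad s^{-2}\varphi(\tilde X_j)\to-\tfrac\kappa6(g_j^3-3g_j).
\]
Since $\E y_iy_j=\E y_ig_j=P_{ij}$, the covariances of these Hermite polynomials are $6P_{ij}^3$. Thus $s^{-4}Q\to\frac16\kappa^2\sum P_{ij}^4$. By~\eqref{eq:v}, $s^{-4}q\to\frac16\kappa^2R^4$. So $\Pi=\kappa^2\Delta/6$, and~\eqref{eq:Q} and~\eqref{eq:final} prove Proposition~\ref{prop}.

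\paragraph{Step 8: conclusion.}
Integrating Proposition~\ref{prop} in $s$, using~\eqref{eq:immse} and~\eqref{eq:v}, gives
\[
\MI(W)\le nI^\star(R,s)-\frac{\kappa^2s^4}{48}\Delta+Cs^{9/2}\delta .
\]
Since $\delta\le\Delta/R^2$, part (a) follows for $s\le cR^4$. So does the ``only if'' half of (b).

Conversely, suppose $\Delta(W_n)=o(n)$. Complete $W_n$ to an orthogonal matrix by uniformly random rows, and let $P_l$ project onto the first $l\ge m$ rows. Then $\E P_l-\frac lnI=\frac{n-l}{n-m}M$. By concentration on the orthogonal group, the entries of $P_l-\E P_l$ are $O((n-m)^{-1/2})$ in $L^4$. Hence $\E\,\delta(P_l)=o(n)$, uniformly in $l$.

Let $\zeta$ be built from $P_l$. Since $\zeta-\tilde X$ is a function of $P_l\tilde X$, the next measurement can be predicted from $P_l\tilde X$ with mean squared error $\E|(I-P_l)\zeta|^2/(n-l)$. By Lemma~\ref{lem:limit}, this tends to $v(R',s)$ when $l/n\to R'<1$. The conditional entropy of that measurement is therefore at most $\frac12\log(2\pi ev(R',s))+o(1)$, and it never exceeds $\frac12\log(2\pi e(1+s))$. The chain rule for $h(\tilde X)$ and Fatou's lemma give
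\[
\liminf_n\frac1n\MI(W_n)\ge I_0(s)-\frac12\int_R^1\log v(R',s)\,dR'=I^\star(R,s),
\]
by~\eqref{eq:v} and $I^\star(1^-,s)=I_0(s)$. This proves (b). The same concentration bound gives $\E\Delta(W_{\rm Haar})=O(1)$, and Corollary~\ref{cor} follows. \qed

\subsection{Proof of Theorem~\ref{thm:skew}}
Let $T_3(P)=\sum_{i,j}P_{ij}^3$, so $|T_3|\le n$. Put $\varphi_0(x)=\Lambda_s(x)-x/(1+s)$. Since $\varphi_0(\tilde X)$ is uncorrelated with $\tilde X$,
\begin{equation}\label{eq:excess}
J(P)-\frac m{1+s}=\E\big|\E[P\varphi_0(\tilde X)\mid P\tilde X]\big|^2\ge2\,\E\,\varphi_0(\tilde X)\cdot P\eta-\E|P\eta|^2
\end{equation}
for every function $\eta$ of $P\tilde X$. Take $\eta_i=\beta((P\tilde X)_i^2-(1+s)P_{ii})$ with $\beta=-\kappa_3s^{3/2}/2$. Integration by parts gives $\E\Lambda_s(\tilde X)\cdot P\eta=0$. Expanding in cumulants,
\[
\E\,\varphi_0(\tilde X)\cdot P\eta=-\frac{\beta\kappa_3s^{3/2}T_3}{1+s},\qquad\E|P\eta|^2\le\beta^2\big(2(1+s)^2T_3+|\kappa|s^2n\big).
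\]
So~\eqref{eq:excess} is at least $\kappa_3^2s^3T_3/2-Cns^4$. By~\eqref{eq:immse}, every encoder satisfies
\begin{equation}\label{eq:third}
\MI(W)\le\frac m2\log(1+s)-\frac{\kappa_3^2s^3}{12}T_3(P)+Cns^4 .
\end{equation}
For fixed $P$, equality holds up to $o(s^3)$. Indeed, $\varphi_0(\tilde X_i)=\beta(\tilde X_i^2-1)+O(s^2)$ in $L^2$. As $s\to0$, $\tilde X$ converges to a standard Gaussian in total variation with bounded moments. So the conditional second moment in~\eqref{eq:excess}, divided by $\beta^2$, converges to its Gaussian value $2T_3$.

For Haar encoders, $\E T_3/n\to R^3$, since $|\sum_{i\ne j}P_{ij}^3|\le(n\delta)^{1/2}$ and $\E\delta=O(1)$.

The block $I_L-\mathbf 1\mathbf 1^T/L$ has rate $R_L=1-1/L$ and $T_3/L=R_L(2R_L-1)$, for $L\ge1$. Given $R\in[R_L,R_{L+1}]$, combine blocks of sizes $L$ and $L+1$, adjusting $o(n)$ coordinates to obtain rank $m$. Then $T_3/n\to\ell(R)$, the linear interpolation of these two values. Information adds over blocks, so these encoders attain~\eqref{eq:third} up to $o(s^3)n+o(n)$.

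For $R\le1/2$ we have $\ell(R)=0$. For $R>1/2$ we have $L\ge2$ and
\[
\ell(R)-R(2R-1)\le\frac1{2L^2(L+1)^2}\le\frac14R(1-R)^2,
\]
while $R^3-R(2R-1)=R(1-R)^2$. In both cases $R^3-\ell(R)\ge\frac34R\min(R,1-R)^2$. This proves the first claim.

For the second, it suffices by~\eqref{eq:third} to show that $T_3\ge n\max\{0,R(2R-1)\}$. The matrix $P\circ P\circ P$ is positive semidefinite, so $T_3\ge0$. With $E=I-P$, the bound $|E_{ij}|\le(E_{ii}+E_{jj})/2$ gives $\sum E_{ij}^3\le\sum E_{ii}^2$. Hence
\[
T_3=n-3\tr E+3\sum_iE_{ii}^2-\sum_{i,j}E_{ij}^3\ge n\big(1-3(1-R)+2(1-R)^2\big)=nR(2R-1).\qquad\qed
\]

\subsection{Proof of Theorem~\ref{thm:low}}
Let $S$ be the support of $X$ and let $d_i=\mathbf 1\{i\in S\}/p$. Given $S$ the signal is Gaussian, so
\[
\MI(W)=nh_2(p)-H(S\mid Y)+\tfrac12\E\log\det(I+sW\diag(d)W^T).
\]

\emph{Upper bound.} Let $z=p/(R-p)$, and replace the $d_i$ one at a time by $z/s$. As a function of $d_i$, the determinant is proportional to $1+sxd_i$, where $x\ge0$ depends only on the other entries. Therefore
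\[
\E\log\det(I+sW\diag(d)W^T)\le m\log(1+z)+n\sup_{x\ge0}\big\{p\log(1+sx/p)-\log(1+zx)\big\}.
\]
As $s\to\infty$, the supremum is $p\log(s/p)-p\log z-h_2(p)+o(1)$. Also $R\log(1+z)-p\log z=Rh_2(p/R)$. Since $H(S\mid Y)\ge0$, the upper bound follows.

\emph{Lower bound.} The determinant is at least $\max\{1,(s/p)^{|S|}\det P_{SS}\}$. For a Haar encoder and $|S|\le m$, $\det P_{SS}$ is a product of $\mathrm{Beta}(\frac{m-l}2,\frac{n-m}2)$ variables over $0\le l<|S|$. So the expected log determinant, divided by $n$, is asymptotically at least
\[
p\log\frac sp+\int_0^p\log\frac{R-t}{1-t}\,dt=p\log\frac sp+Rh_2\Big(\frac pR\Big)-h_2(p).
\]

It remains to bound $H(S\mid Y)$. Wu and Verd\'u~\cite{wu} prove that for $R>p$, a matrix with i.i.d.\ $\mathcal N(0,1/n)$ entries has asymptotic MMSE at most $C\sigma^2$ per coordinate, with $C$ independent of $\sigma$. Such a matrix factors as $BW_{\rm Haar}$, with $B$ independent of $W_{\rm Haar}$ and $\|B\|_{\rm op}\le3$ with probability tending to one. Its measurements at noise level $3\sigma$ can thus be simulated from $Y$. So the Haar encoder also has MMSE $O(\sigma^2)$ per coordinate. Thresholding the estimate at $\sqrt\sigma$ recovers $S$ up to an expected fraction of errors that vanishes as $\sigma\to0$. By Fano's inequality, $\limsup_n\frac1n\E H(S\mid Y)\to0$. \qed

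\end{document}
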